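# From high-precision two-machine protocols to partition-insensitive algorithms: polylogarithmic bit overhead for uniformly analytic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature splitting algorithm is partition-insensitive if its output does not depend on how the features are assigned to machines. This paper bounds the communication that the property can cost, for every estimator with a bounded holomorphic extension around the data. Suppose that, for most splits of the features, two machines can compute the estimator to high precision with $c$ bits. Their protocols may be randomized, discontinuous and different for each split. We construct one deterministic algorithm that only sums integer vectors over the features, attains accuracy $\varepsilon$ on the whole data class, and uses $(c+1)\ell^{O(1)}$ bits per machine for any number of machines. For fixed analyticity parameters, $\ell$ is polylogarithmic in the data size and $1/\varepsilon$. The precision required of the two-machine protocols is $\exp(-O(\ell^2))$. The proof uses a stability estimate for a low-dimensional Hamilton–Jacobi equation. Local computation is unrestricted. For piecewise analytic estimators, such as the Dantzig selector, the result applies only within a piece.

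## 1 Introduction

When a design matrix $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ has too many columns for one machine, the columns are divided among $K$ machines. A standard estimator in this regime is the Dantzig selector (DS) of Candès and Tao (2007),
$$
\min_{\beta\in\mathbb R^p}\|\beta\|_1\quad\text{s.t.}\quad\|X^\top(X\beta-y)/n\|_\infty\le\lambda. \tag{1}
$$
Wu et al. (2025) solve (1) by a parallel proximal point algorithm (PPA). Its number of variables does not grow with $K$, and its iterates are the same for every partition. They call the second property partition insensitivity. Wu et al. (2024) obtain it for algorithms that split the samples.

These algorithms are insensitive because the features interact only through sums. A general algorithm has far more freedom. It can solve local problems exactly, compress a whole block at once, use random sketches, and be designed for the partition at hand. It is natural to ask how much communication is lost by giving up this freedom, and which estimators admit an algorithm whose size is independent of $K$.

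Communication bounds for feature splitting are known for particular problems and classes of algorithms; see Chen et al. (2016) and Chen and Zhang (2026). The closest general results come from complexity theory. Szegedy (1993) showed that Boolean functions with constant two-party cost under every partition are computed by programs over commutative monoids. Feldman et al. (2010) and Li et al. (2014) convert certain one-pass streaming algorithms into mergeable summaries and linear sketches. For interactive randomized protocols no general conversion is possible. Draisma et al. (2011) found functions of three $n$-bit inputs that cost $O(\log n)$ bits under every two-party split and $\Omega(n)$ bits for three parties.

For smooth real messages, Abelson (1980) bounded communication from below by the rank of a mixed Hessian. Luo and Tsitsiklis (1993), Grigoriev (2008) and Blanc et al. (2026) developed this method. Grigoriev also asked for a converse in a noninteractive polynomial model.

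This paper proves a converse for interactive approximation in the bit model, with any number of machines. For estimators satisfying the analyticity condition of Definition 1, the result has three main features.

1. **It covers arbitrary competing protocols.** We assume only that two machines reach one sufficiently high accuracy, on a unit cube of data, for more than half of the splits. No smoothness of the messages is required, and the Hessian may have full rank.
2. **The overhead is polylogarithmic for fixed analyticity parameters.** The cost is linear in the two-machine cost. It is independent of $K$ and otherwise depends on $n$ and $p$ only through logarithms.
3. **The algorithm is global and exactly insensitive.** It works on the whole data class in Definition 1. Its announced sums and its outputs are identical for all partitions, even after rounding.

Section 2 reviews the two kinds of algorithm that we compare. Section 3 presents the construction and the theorems, and Section 4 concludes. The proofs are in the Appendix.

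**Notations.** For a vector or data matrix, $\|\cdot\|$ is the largest modulus of an entry, and $\|\cdot\|_{\rm op}$ is the induced operator norm. We write $P(z,\rho)=\{z':\|z'-z\|<\rho\}$ for a complex polydisc. The product $u\cdot v=\sum_i u_iv_i$ is bilinear. A vector in $\mathbb C^I$ is extended by zeros outside $I$. Singular values are $s_1\ge s_2\ge\cdots$, padded with zeros. The letter $C$ denotes a sufficiently large absolute constant.

## 2 Review of Related Algorithms

The response and tuning parameters are public. An estimator is therefore a map $f=(f_1,\dots,f_p)$ of $X$, and the machine holding $x_j$ must output $f_j(X)$. We count communication and do not restrict local computation.

### 2.1 PPA and all-reduce algorithms

With step parameters $\gamma,\mu$ and residual $e^t=X^\top(X\beta^t-y)-z^t$, the PPA of Wu et al. (2025) is
$$
\begin{aligned}
\beta^{t+1}&=\operatorname{soft}\big(\beta^t+X^\top(Xu^t)/\gamma,\ 1/\gamma\big),\\
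z^{t+1}&=\operatorname{clip}_{[-n\lambda,n\lambda]}(z^t-u^t/\mu),\\
u^{t+1}&=u^t-\tfrac\mu2(2e^{t+1}-e^t).
\end{aligned}
$$
Feature $j$ needs only its own variables and the two sums $\sum_kx_k\beta_k$ and $\sum_kx_ku_k$. We use a finite-precision form of this pattern.

An **all-reduce algorithm** has a fixed number of rounds. In each round, every feature computes an integer vector from its own column and the earlier sums. The sum of these vectors is then announced. At the end, each feature computes its output from the same information. The **cost** $B$ is the total bit length of the sums, using words long enough to hold every partial sum.

A machine first adds the vectors of its own features. On any partition it therefore sends and receives $O(B)$ bits, for example along a binary tree. Integer addition is associative and commutative, so every all-reduce algorithm is exactly partition-insensitive.

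### 2.2 General two-machine protocols

A split $S\subset\{1,\dots,p\}$ gives the columns in $S$ to one machine and the rest to another. A **$(c,\eta)$-protocol** for $S$ may use public randomness and any number of rounds, and exchanges at most $c$ bits. For each real $X$ with $\|X\|<1$, with probability at least $2/3$, all its outputs are within $\eta$ of the values $f_j(X)$.

This model includes finite-precision versions of ADMM, block coordinate methods with exact local solves, and sketching methods.

## 3 All-Reduce Algorithms for Analytic Estimators

### 3.1 Regular estimators and cut rank

**Definition 1.** Let $R\ge2$ and $0<q<1$, and let $\mathcal X$ be a nonempty set of real matrices with $\|X\|\le R$. The estimator $f$ is **$(R,q)$-regular on $\mathcal X$** if there is a holomorphic function $\chi$ on the unit disc with
$$
\chi(0)=0,\qquad\chi(q)=1,\qquad|\chi|\le R,
$$
such that every $f_j$ is holomorphic, bounded by $1$, and real at real points on
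$$
\{\chi(\zeta)X+Z:\ |\zeta|<1,\ X\in\mathcal X,\ Z\in\mathbb C^{n\times p},\ \|Z\|<1\}.
$$

The data may first be translated and rescaled, and the output rescaled. Scale factors will enter the bounds only through logarithms.

For example, polynomial statistics are regular on bounded classes after rescaling, with $\chi(\zeta)=2\zeta$. Ridge regression with $s_1(X)^2\le\kappa\lambda$, where $\kappa\ge1$, is regular after rescaling with $(1-q)^{-1}=O(\sqrt\kappa)$. For this one takes $\chi(\zeta)=2\kappa^{-1/2}q\zeta/(1-q^2\zeta^2)$, which satisfies $|1+t\chi^2|\ge(1-q^2)^2/4$ for $0\le t\le\kappa$.

Attach a scalar $w_j$ to each feature, and put $z_j=(x_j,w_j)$ and $N=p(n+1)$. Define
$$
F(z)=\frac1p\sum_{j=1}^pw_jf_j(X),\qquad H=\nabla^2F. \tag{2}
$$
Then $|F|\le1$ on $P(0,1)$ and $f_j=p\,\partial F/\partial w_j$. A set of features will also denote the set of its coordinates.

The **cut rank** $r(\tau)$ is the largest number of singular values of $H_{S,S^c}(z)$ exceeding $\tau$, over all splits $S$ and all real $z$ with $\|z\|\le1/2$. The first theorem is a finite-precision form of Abelson's bound.

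**Theorem 1 (Lower bound).** *Let $f$ be regular and $\eta\le N^{-C}$. If more than half of the $2^p$ splits have a $(c,\eta)$-protocol, then*
$$
r(\eta^{1/5})\le C\big(c+\log(1/\eta)\big).
$$

The proof is in Appendix A. The main work is to turn a small cut rank into an algorithm.

### 3.2 The tracking system

Fix a public reference point $z^0$. Translate it to the origin and subtract a linear function from $F$, so that $\nabla F(0)=0$. A **tracking scheme** consists of:

- disjoint coordinate sets $g$, called groups;
- for each group, a hidden set $T_g$ disjoint from $g$;
- for each group, a pivot $(I_g,J_g)$ with $J_g\subset T_g$ and $I_g\cap T_g=\emptyset$, such that $M_g=H_{I_g,J_g}$ is square and invertible at $0$;
- a coordinate set $I$ containing every $I_g$.

Let $z^{(g)}$ be $z$ with its hidden coordinates set to zero. For small $z$ and small $\alpha\in\mathbb C^I$, the implicit function theorem defines
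$$
Y_g(z,\alpha)=z^{(g)}+b,\qquad b\in\mathbb C^{J_g},\qquad\nabla_{I_g}F(Y_g)=\alpha_{I_g}. \tag{3}
$$
Thus $b$ is a substitute for the hidden data. Put $G_g(z,\alpha)=\nabla_gF(Y_g(z,\alpha))$.

Given a vector $v$ and a vector $u$ supported on the groups, define
$$
\mathcal H(t,a,\alpha)=\sum_gu_g\cdot G_g(v+tu+a,\alpha),\qquad a,\alpha\in\mathbb C^I.
$$
The **tracking system** is
$$
\dot a=-\partial_\alpha\mathcal H,\qquad\dot\alpha=\partial_a\mathcal H,\qquad a(1)=0,\qquad\alpha(0)=\nabla_IF(v+a(0)). \tag{4}
$$
Its outputs are $\alpha(1)$ and the vectors $G_g(v+u,\alpha(1))$.

For suitable pivots, $W(t,a)=F(v+tu+a)$ approximately satisfies $\partial_tW=\mathcal H(t,a,\partial_aW)$, and (4) describes the characteristics of this equation. Its outputs then approximate $\nabla_IF(v+u)$ and $\nabla_gF(v+u)$. The system has only $2|I|$ unknown functions, and its right-hand side is a sum over the groups.

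The pivots can be nearly singular, so this approximation needs proof. Proposition 2 shows that it holds on a polydisc whose radius depends only on the logarithm of the inverse pivot threshold.

### 3.3 Parallel version

We fix one split $S$, unrelated to the physical partition. Each half $Q\in\{S,S^c\}$ has two schemes.

- The **inner scheme** has the features $j\in Q$ as groups, with $T_j=Q\setminus j$. It evaluates gradients by all-reduce when the coordinates outside $Q$ are public.
- The **outer scheme** has the single group $Q$, with $T_Q=Q^c$. It reduces an evaluation with both halves private to calls of the two inner schemes.

For $0<\varepsilon<1$, put
$$
d=\left\lceil\frac1{1-q}\log\frac8{(1-q)\varepsilon}\right\rceil,\qquad\ell=d\log(NRd). \tag{5}
$$

> **Algorithm 1. All-reduce algorithm for a regular estimator**
>
> **Pre-computation:** Choose $S$, $z^0=(X^0,w^0)$ and the four schemes by Proposition 1, and a radius $\rho$ as in Appendix B.5. These do not depend on $X$.
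>
> 1. For $k=0,\dots,d-1$, each feature forms its column of $X^0+\chi(\rho e^{2\pi ik/d})(X-X^0)$.
> 2. At each of these points, solve the two outer tracking systems by Proposition 3. Answer their queries with the inner systems.
> 3. Each feature extrapolates its $d$ values of $p\,\partial F/\partial w_j$ to $\zeta=q$ by Lemma 1.
>
> **Output:** The real parts of the extrapolated values.

**Theorem 2 (Upper bound).** *Let $f$ be $(R,q)$-regular on $\mathcal X$. Algorithm 1 is a deterministic all-reduce algorithm that computes every $f_j(X)$ within $\varepsilon$, for every $X\in\mathcal X$. It uses at most $\ell^C$ rounds and has cost at most*
$$
\big(r(e^{-C\ell^2})+1\big)\,\ell^C.
$$

The proof is in Appendix B. Now apply Theorem 1 with $\eta$ equal to the fifth power of the threshold in Theorem 2, and enlarge $C$. This gives the main result.

**Theorem 3 (Cost of partition insensitivity).** *Let $f$ be $(R,q)$-regular on $\mathcal X$, and let $\eta=e^{-C\ell^2}$. Suppose that more than half of the splits have a $(c,\eta)$-protocol. Then one deterministic all-reduce algorithm computes $f$ within $\varepsilon$ on $\mathcal X$, in at most $\ell^C$ rounds and with cost at most*
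$$
(c+1)\,\ell^C.
$$
*Its announced sums and its outputs are the same for every $K$ and every partition.*

**Remark 1.** Suppose that two machines reach every small accuracy $\eta$ with $m\log^{O(1)}(N/\eta)$ bits. This is the usual cost of a stable, geometrically convergent method that shares $m$ numbers per iteration. Then Algorithm 1 has cost $m\ell^{O(1)}$. Conversely, if $\mathcal X$ contains the unit cube, an all-reduce algorithm of cost $B$ and accuracy $\varepsilon$ gives a $(2B,\varepsilon)$-protocol for every split. Theorem 3 is thus tight up to the factor $\ell^C$ and the change of accuracy.

**Remark 2.** Some change of accuracy is necessary. Take $p=2$, $f_1=x_1\cdot x_2/(9n)$ and $f_2=0$. This estimator is $(2,1/2)$-regular on the closed unit cube. Sampling coordinates gives accuracy $\eta$ with $O(\eta^{-2}\log(1/\eta))$ bits, independently of $n$. A deterministic protocol of accuracy $1/100$ needs $\Omega(n)$ bits. Indeed, it must have distinct transcripts on the inputs $(x,x)$, as $x$ ranges over $2^{\Omega(n)}$ sign vectors with pairwise inner products at most $n/2$.

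**Remark 3.** Near a design where the linear program (1) is primal and dual nondegenerate, the DS is a rational function of $X$. It is therefore regular on a sufficiently small box, after translation and rescaling. Theorem 3 applies on such a box, but not across changes of the active set. The example of Draisma et al. (2011) shows that regularity cannot simply be dropped.

### 3.4 Streaming extension

Wu et al. (2025) list sequentially arriving data as a further problem. Consider algorithms that read the indexed columns in several passes and emit the outputs during the last pass. Memory is measured between consecutive columns.

**Corollary 1.** *Under the hypotheses of Theorem 3, there is a deterministic streaming algorithm of accuracy $\varepsilon$ on $\mathcal X$ with $\ell^{O(1)}$ passes and $(c+1)\ell^{O(1)}$ bits of memory. Its outputs do not depend on the order of arrival.*

Indeed, each pass accumulates one round of sums. Conversely, a streaming algorithm that works in every order, with $k$ passes and $m$ bits, gives a $2km$-bit protocol for every split. Hence two-party communication determines the product of passes and memory for regular estimators, up to $\ell^{O(1)}$ and the change of accuracy. The blocks $x_j$ may equally be samples, so these results also apply to sample splitting.

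## 4 Conclusion and further research

For regular estimators, sums over the features can replace arbitrary high-precision two-machine protocols at an overhead of $\ell^{O(1)}$. This extends the communication pattern of the parallel PPA to estimators that need not come from any separable optimization problem.

The result concerns communication. The exponent of $\ell$ is large, and we give no efficient procedure for the pre-computation. Improving these two points, and treating estimators with changing active sets, are natural next problems.

## Appendix A. Proof of Theorem 1

We use the theorem of Chor and Goldreich (1988): computing the inner product modulo $2$ of two $k$-bit vectors, with public randomness and success probability $2/3$, requires $\Omega(k)$ bits.

Let $S$ have a protocol, and fix a real $z$ with $\|z\|\le1/2$. Suppose that $H_{S,S^c}(z)$ has $k$ singular values $s_i>\eta^{1/4}$, with real singular vectors $u_i,v_i$ of Euclidean length one. Given $\xi,\xi'\in\{0,1\}^k$, the two machines form, respectively,
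$$
u=\sum_i\xi_iu_i,\qquad v=\sum_i\xi_i'\,\frac{\eta^{1/4}}{s_i}\,v_i.
$$
Both vectors have norm at most $\sqrt N$. Put $h=\eta^{1/3}$. Cauchy's estimate for third derivatives gives
$$
F(z+hu+hv)-F(z+hu)-F(z+hv)+F(z)=\eta^{11/12}\,\xi\cdot\xi'+O(N^{3/2}\eta).
$$
Each of the last three terms on the left is known to one machine. The protocol gives each machine its part of the sum (2) for the first term, within $\eta$. With $O(\log(1/\eta))$ further bits, the machines obtain the left side within $O(\eta)$. Since $\eta\le N^{-C}$, they recover the integer $\xi\cdot\xi'$. Therefore $k\le k_0$, where $k_0=O(c+\log(1/\eta))$.

Now let $S$ be arbitrary. More than half of the splits have protocols, so $S=S_1\triangle S_2$ for two such splits. Let $D_S$ be diagonal, with entries $-1$ on $S$ and $1$ elsewhere. The nonzero singular values of the commutator $[H,D_S]$ are those of $2H_{S,S^c}$, each repeated twice. Also,
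$$
[H,D_S]=[H,D_{S_1}]D_{S_2}+D_{S_1}[H,D_{S_2}].
$$
Thus $[H,D_S]$ is within $4\eta^{1/4}$, in spectral norm, of a matrix of rank at most $4k_0$. It follows that at most $2k_0$ singular values of $H_{S,S^c}$ exceed $2\eta^{1/4}\le\eta^{1/5}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminary

Set
$$
s=\lceil C_0\ell\rceil,\qquad\sigma_2=e^{-s},\qquad\sigma_1=e^{-C_1s^2},\qquad C_1=2C_2+4,
$$
where $C_2$ is the absolute constant in Proposition 3. The letter $\Lambda$ denotes a quantity $(NRs)^{O(1)}$. Its exponent may change from line to line but does not depend on $C_0$. Only finitely many such bounds occur. We can therefore choose $C_0$ so large that each satisfies
$$
\Lambda^d\le e^{s/10}. \tag{6}
$$
Finally, let $\tau=e^{-C\ell^2}$, with $C$ large in terms of $C_0$ and $C_1$, and put $r=r(\tau)+1$.

**Lemma 1 (Extrapolation).** *Let $\phi$ be holomorphic and bounded by $1$ on the unit disc. Let $0<\rho\le1/2$ and $0<q<1$. Suppose that the values $\phi(\rho e^{2\pi ik/m})$, $0\le k<m$, are known within $\nu$. Then a fixed linear combination of them gives $\phi(q)$ within*
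$$
m\nu\rho^{-m}+2m\rho^m+\frac{q^m}{1-q}.
$$

*Proof.* The Taylor coefficients satisfy $|\phi_t|\le1$. For $t<m$, the $t$-th discrete Fourier coefficient divided by $\rho^t$ is $\sum_{l\ge0}\phi_{t+lm}\rho^{lm}$. This determines $\phi_t$ within $\nu\rho^{-m}+2\rho^m$. Now sum the first $m$ terms of the series at $q$. ∎

**Lemma 2 (Random centre).** *Let $V$ be continuous and plurisubharmonic on $P(z_*,2\rho)$, with $0\le V\le B$ and $B\ge1$. Let $z$ be uniform in $P(z_*,\rho)$, and put $\rho'=\rho/(40NB)^2$. With probability at least $0.9$, we have $V\le V(z)+1$ on $P(z,\rho')$.*

*Proof.* Let $\bar V(z)$ be the average of $V$ over $P(z,\rho/(40NB))$. Then $V\le\bar V$. Translating a polydisc by $\theta$ times its radius changes its uniform distribution by at most $2N\theta$ in total variation. Applying this fact at the two radii gives
$$
\mathbb E[\bar V(z)-V(z)]\le\tfrac1{20},\qquad V(z')\le\bar V(z')\le\bar V(z)+\tfrac1{20}\quad\text{for }z'\in P(z,\rho').
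$$
By Markov's inequality, $\bar V(z)-V(z)\le1/2$ with probability at least $0.9$. ∎

**Lemma 3 (Complex points).** *For every split $S$ and every complex $z$ with $\|z\|\le1/6$,*
$$
s_{2r}\big(H_{S,S^c}(z)\big)\le\frac{\sigma_1}{10N}.
$$

*Proof.* For $\|z\|\le1/2$, Cauchy's estimate bounds the entries of $H$ by $8$. Hence every minor of $H_{S,S^c}$ of order $2r$ has modulus at most $(8N)^{2r}$. At real points, the definition of $r$ improves this to $(8N)^{2r}\tau^r$.

For $\|z\|\le1/6$, restrict the minor to the points $\operatorname{Re}z+\zeta\operatorname{Im}z$ with $|\zeta|\le2$. Apply the two-constants theorem to the upper half-disc at $\zeta=i$. This gives the bound $(8N)^{2r}\tau^{\vartheta r}$ at $z$, where the absolute constant $\vartheta>0$ is the harmonic measure of the diameter.

There are at most $N^{4r}$ such minors. By the Cauchy–Binet formula, the product of the $2r$ largest singular values is at most the square root of the sum of their squared moduli. Therefore $s_{2r}\le8N^2\tau^{\vartheta/2}$, which is small enough by the choice of $C$. ∎

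### B.2 Choice of the split and the pivots

Call a scheme **$\sigma$-stable** if, for every group and throughout $P(z^0,1/\Lambda_0)$,
$$
\begin{gathered}
\|M_g^{-1}\|_{\rm op}\le\Lambda_0/\sigma,\qquad
\|M_g^{-1}H_{I_g,T_g}\|_{\rm op}\le\Lambda_0,\qquad
\|H_{g,J_g}M_g^{-1}\|_{\rm op}\le\Lambda_0,\\
\|H_{g,T_g}-H_{g,J_g}M_g^{-1}H_{I_g,T_g}\|_{\rm op}\le\Lambda_0\sigma.
\end{gathered} \tag{7}
$$

**Proposition 1.** *There are a split $S$, a complex point $z^0$ with $\|z^0\|<1/(10R)$, and a number $10\le\Lambda_0\le\Lambda$, such that each $Q\in\{S,S^c\}$ has a $\sigma_1$-stable inner scheme and a $\sigma_2$-stable outer scheme. All four schemes have $|I|\le22r$. In the outer scheme $I=I_Q$. Each inner set $I$ contains all rows and columns of both outer pivots.*

We use the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The counting step adapts the leave-one-out argument for leverage scores of Cohen et al. (2015).

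*Proof.* **Step 1: pivots on a polydisc.** A family consists of disjoint coordinate sets $E,T$, a threshold $\sigma\in\{\sigma_1,\sigma_2\}$, and row weights $\omega_i\in(0,1]$. For $I\subset E$ and $J\subset T$ of equal size, put
$$
D_{I,J}=\sigma^{-|I|}\Big(\prod_{i\in I}\omega_i\Big)\det H_{I,J},\qquad\operatorname{Vol}=\max_{I,J}|D_{I,J}|.
$$
The empty pivot is allowed and has $D_{\emptyset,\emptyset}=1$. For at most $N$ families, the sum $V$ of the functions $\log\operatorname{Vol}$ is continuous and plurisubharmonic. It satisfies $0\le V\le N^2\log(8N/\sigma_1)\le\Lambda$ on $P(0,1/2)$.

Suppose that the conclusion of Lemma 2 holds at $z$. In each family choose a pivot that attains the maximum at $z$. Let $D$ be the product of the corresponding functions $D_{I,J}$. Then $|D|\le e^V\le e|D(z)|$ on $P(z,\rho')$. The Schwarz lemma gives $|D|\ge|D(z)|/2$ on $P(z,\rho'/8)$.

On this smaller polydisc, the ratios $\operatorname{Vol}/|D_{I,J}|$ are all at least $1$, and their product is at most $2e$. Hence each is at most $6$. Write $M=H_{I,J}$. Cramer's rule and the bordered determinant formula give, for $i\in I$, $j\in J$, $k\in E$ and $t\in T$,
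$$
\begin{gathered}
|(M^{-1})_{ji}|\le6\omega_i/\sigma,\qquad
|(M^{-1}H_{I,t})_j|\le6,\qquad
|(H_{k,J}M^{-1})_i|\le6\omega_i/\omega_k,\\
|H_{k,t}-H_{k,J}M^{-1}H_{I,t}|\le6\sigma/\omega_k.
\end{gathered} \tag{8}
$$

**Step 2: pivots between the halves.** Choose $S$ uniformly at random. Independently choose $z^1$ uniformly in $P(0,1/(20R))$. Apply Step 1 to the two families $(E,T)=(S,S^c)$ with unit weights and thresholds $\sigma_1,\sigma_2$. With probability at least $0.9$, (8) holds for both on $P(z^1,\rho_1)$, where $\rho_1\ge1/\Lambda$ is deterministic.

The smallest singular value of either pivot is then at least $\sigma_1/(6N)$. By Lemma 3, both pivots have size less than $2r$. Their transposes satisfy (8) for $(S^c,S)$.

The $\sigma_2$-pivot and its transpose define the two outer schemes. For each half $Q$, let $L_Q\subset Q^c$ be the row set of the $\sigma_1$-pivot for $(Q^c,Q)$.

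**Step 3: pivots for the features.** For $j\in Q$, take the family
$$
E=L_Q\cup j,\qquad T=Q\setminus j,\qquad\sigma=\sigma_1.
$$
Give weight $1$ to the rows in $L_Q$ and weight $\omega=1/(100N^2)$ to the rows of feature $j$. Choose $z^0$ uniformly in $P(z^1,\rho_1/2)$, and apply Step 1 to these $p$ families. With conditional probability at least $0.9$, their pivots satisfy (8) on a polydisc of radius $1/\Lambda$ about $z^0$, contained in $P(z^1,\rho_1)$. When both events occur, (7) holds for all four schemes. Note that $z^0$ is independent of $S$.

**Step 4: counting the additional rows.** Let $k_j$ be the number of rows of the $j$-th pivot that belong to feature $j$. All matrices are now evaluated at $z^0$. For a set $A$ of features and $j\notin A$, define
$$
W_A=\sigma_1^2\,\mathrm{Id}+H_{A^c,A}^*H_{A^c,A},\qquad
l_j(A)=\operatorname{tr}\big(H_{j,A}W_A^{-1}H_{j,A}^*\big).
$$
In terms of the singular values of $H_{A^c,A}$, Lemma 3 gives
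$$
\sum_{j\notin A}l_j(A)=\sum_i\frac{s_i^2}{s_i^2+\sigma_1^2}\le2r.
$$
The map $(Q,j)\mapsto(Q\setminus j,j)$ is a bijection from pairs with $j\in Q$ to pairs $(A,j)$ with $j\notin A$. Since $z^0$ is independent of $S$, it follows that $\mathbb E\sum_{j\in Q}l_j(Q\setminus j)\le2r$ for each half. With probability at least $1/2$, the total over both halves is at most $8r$. Fix an outcome for which this event and the two preceding events occur.

We claim that $k_j\le2l_j(A)$, where $A=Q\setminus j$. Let $h$ be supported on the $k_j$ pivot rows belonging to $j$, and put $\varphi=M_j^{-1}h\in\mathbb C^A$. Then $\|H_{j,A}\varphi\|_2\ge\|h\|_2$. By (8),
$$
\sigma_1\|\varphi\|\le6\omega\|h\|_1,\qquad\|H_{L_Q,A}\varphi\|\le6\omega\|h\|_1.
$$
Next, (8) for the $\sigma_1$-pivot of Step 2 gives
$$
\|H_{Q^c,A}\varphi\|\le6\|H_{L_Q,A}\varphi\|_1+6\sigma_1\|\varphi\|_1\le72N\omega\|h\|_1.
$$
Consequently,
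$$
\sigma_1^2\|\varphi\|_2^2+\|H_{Q^c,A}\varphi\|_2^2\le5220N^4\omega^2\|h\|_2^2\le\|H_{j,A}\varphi\|_2^2.
$$
Since $A^c=Q^c\cup j$, we have $\varphi^*W_A\varphi\le2\|H_{j,A}\varphi\|_2^2$ on a subspace of dimension $k_j$. The min–max principle proves the claim.

Thus $\sum_jk_j\le16r$. For the inner scheme of $Q$, let $I$ consist of $L_Q$, these additional rows, and the rows and columns of the outer pivot. Its size is at most $2r+16r+4r$. ∎

### B.3 Stability of the tracking system

From now on $z^0$ is the origin and $\nabla F(0)=0$, as in Section 3.2. On $P(0,1/\Lambda_0)$ we have $\|\nabla F\|\le4$, and the second and third derivatives are bounded by $\Lambda$. Put
$$
\delta_1=\frac1{4\Lambda_0^2},\qquad\delta=\frac{\delta_1^2}{200N}.
$$

**Proposition 2.** *For a $\sigma$-stable scheme, system (4) has a small solution for $(u,v)$ near zero. Its outputs extend holomorphically to $\|u\|,\|v\|<\delta$. On this polydisc they differ from $\nabla_IF(v+u)$ and $\nabla_gF(v+u)$ by at most $\sigma$.*

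*Proof.* **Step 1: extension near the graph of the gradient.** We first show that the germ
$$
\widetilde G_g(z,\pi)=G_g\big(z,\nabla_IF(z)+\sigma\pi\big)
$$
extends to $\|z\|,\|\pi\|<\delta_1$, and satisfies
$$
\|\widetilde G_g(z,\pi)-\nabla_gF(z)\|\le\sigma. \tag{9}
$$
Write $z=z^{(g)}+h$. For $0\le\theta\le1$, let $Y(\theta)=z^{(g)}+(1-\theta)h+b(\theta)$, where $b(\theta)\in\mathbb C^{J_g}$ solves
$$
b(0)=0,\qquad b'=M_g^{-1}\big(H_{I_g,T_g}h+\sigma\pi_{I_g}\big).
$$
The matrices here are evaluated at $Y(\theta)$. By (7), $\|b'\|\le1/(2\Lambda_0)$. The path therefore stays in $P(0,3/(4\Lambda_0))$, exists up to $\theta=1$, and depends holomorphically on $(z,\pi)$.

Along this path, the derivative of $\nabla_{I_g}F$ is $\sigma\pi_{I_g}$. Hence $Y(1)$ extends the solution of (3) with $\alpha=\nabla_IF(z)+\sigma\pi$. Moreover,
$$
\frac{d}{d\theta}\nabla_gF(Y)=-\big(H_{g,T_g}-H_{g,J_g}M_g^{-1}H_{I_g,T_g}\big)h+\sigma H_{g,J_g}M_g^{-1}\pi_{I_g}.
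$$
Its norm is at most $2\Lambda_0\delta_1\sigma\le\sigma$. This proves (9).

**Step 2: a change of variables.** Put $z=v+tu+a$ and substitute $\alpha=\nabla_IF(z)+\sigma\pi$. Define
$$
\mathcal E(t,a,\pi)=\frac1\sigma\sum_gu_g\cdot\big(\widetilde G_g(z,\pi)-\nabla_gF(z)\big).
$$
Near zero, $\sigma\mathcal E=\mathcal H-u\cdot\nabla F(z)$. Since $H$ is symmetric,
$$
\partial_\pi\mathcal E=\partial_\alpha\mathcal H,\qquad
\sigma\,\partial_a\mathcal E=\partial_a\mathcal H+H_{I,I}\,\partial_\alpha\mathcal H-(Hu)_I.
$$
Also $\sigma\dot\pi=\dot\alpha-(Hu)_I-H_{I,I}\dot a$. Therefore (4) is equivalent, near zero, to
$$
\dot a=-\partial_\pi\mathcal E,\qquad\dot\pi=\partial_a\mathcal E,\qquad a(1)=0,\qquad\pi(0)=0. \tag{10}
$$

Let $\|u\|,\|v\|<\delta$ and $t\in[0,1]$. By (9), $\mathcal E$ is holomorphic for $\|a\|,\|\pi\|<\delta_1/2$, and there
$$
|\mathcal E|\le N\|u\|.
$$
This bound contains no factor $1/\sigma$. On the closed polydisc of radius $\delta_1/4$, Cauchy's estimates bound the vector field of (10) by $4N\delta/\delta_1<\delta_1/4$. They bound its Lipschitz constant by $64N\delta/\delta_1^2<1/2$.

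The integral form of (10) is thus a contraction on continuous paths in this polydisc. Its solution is holomorphic in $(u,v)$ and tends to zero with $u$. Since $a(1)=0$, the required extensions are
$$
\nabla_IF(v+u)+\sigma\pi(1)\qquad\text{and}\qquad\widetilde G_g(v+u,\pi(1)).
$$
The error bounds follow from $\|\pi(1)\|\le1$ and (9). ∎

### B.4 Solving the tracking system

The machines cannot use (10), because the substitution involves the unknown gradient. They instead solve (4) on much smaller data and extrapolate.

Assume that each coordinate of $u$ and $v$ is known to the feature that owns it. A **query** first multiplies $(u,v)$ by a public scalar, so that $\|u\|,\|v\|\le\sigma^{10}$. It specifies public arguments with $|t|\le1$ and $\|a\|,\|\alpha\|\le\sigma^3/4$. The answer makes
$$
\partial_a\mathcal H,\qquad\partial_\alpha\mathcal H,\qquad\nabla_IF(v+a)
$$
public, and gives each coordinate of $G_g(v+u,\alpha)$ to its owner.

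**Proposition 3.** *Consider a $\sigma$-stable scheme with $\sigma\in\{\sigma_1,\sigma_2\}$, and put $k=\log(1/\sigma)$. Let $\|u\|,\|v\|\le\delta/2$. Then $k^{O(1)}$ queries, each answered within $e^{-C_2k^2}$, suffice to make $\nabla_IF(v+u)$ public and to give $\nabla_gF(v+u)$ to its owners, all within $2\sigma$. No other communication is needed.*

*Proof.* **Step 1: small data.** For $\|z\|,\|\alpha\|<\sigma^3$, consider
$$
b\longmapsto b-M_g(0)^{-1}\big(\nabla_{I_g}F(z^{(g)}+b)-\alpha_{I_g}\big). \tag{11}
$$
On $\|b\|\le\sigma^{3/2}$, its Lipschitz constant is at most $\Lambda\sigma^{1/2}\le1/2$. Its value at zero has norm at most $\Lambda\sigma^2$. By (6), it maps this ball into itself. Thus $G_g$ is holomorphic and bounded by $4$ for $\|z\|,\|\alpha\|<\sigma^3$.

Now suppose that $\|u\|,\|v\|\le\sigma^{10}$. For $|t|<2$ and $\|a\|,\|\alpha\|\le\sigma^3/4$, Cauchy's estimates bound the vector field of (4) by $\Lambda\sigma^7$, and its Lipschitz constant by $\Lambda\sigma^4$. Consider the update
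$$
\tilde a(t)=-\int_1^t\partial_\alpha\mathcal H,\qquad
\tilde\alpha(t)=\nabla_IF(v+\tilde a(0))+\int_0^t\partial_a\mathcal H, \tag{12}
$$
whose integrands are evaluated on the old paths. It preserves the ball of radius $\sigma^3/4$ and has Lipschitz constant at most $\Lambda\sigma^4$. This holds both for continuous paths on $[0,1]$ and for holomorphic paths on $|t|<2$.

The fixed point is therefore holomorphic in $(t,u,v)$. By uniqueness and the identity theorem, its outputs are those of Proposition 2.

**Step 2: discretization.** Let $\nu=e^{-C_2k^2}$ and $m=\lceil\log_2(1/\nu)\rceil\le\Lambda$. Store the paths at the $m$-th roots of unity, and replace the integrands in (12) by their interpolating polynomials.

Interpolation has norm at most $m$ on the closed unit disc. The discrete update therefore still preserves the ball and contracts by a factor $1/2$. For a holomorphic function bounded by $1$ on $|t|<2$, the interpolation error is at most $2^{2-m}$. Hence the true solution is fixed by the discrete update up to $\Lambda\nu$. Query errors add at most $\Lambda\nu$ per update.

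After $m$ updates, $\alpha(1)$ is known within $\Lambda\nu$. One more query gives the other outputs within $\Lambda\sigma^{-3}\nu$.

**Step 3: extrapolation.** Let $\|u\|,\|v\|\le\delta/2$. By Proposition 2, each output at $(2\zeta u,2\zeta v)$ is holomorphic and bounded by $5$ for $|\zeta|<1$. Apply Lemma 1 to one fifth of this function, with $q=1/2$, radius $\sigma^{10}$, and $m'=\lceil2k\rceil$ points.

For a sufficiently large absolute $C_2$, Step 2 supplies these values within $\sigma^{10m'+2}$. The extrapolation error is then at most $\sigma$. Proposition 2 adds a further error of at most $\sigma$. ∎

### B.5 Proof

**Inner schemes.** Let $u$ be supported on $Q$, and let $v$ be public. The $j$-th summand of $\mathcal H$ depends only on $u_j$ and public values, because all of $Q\setminus j$ is hidden from feature $j$.

To answer a query, each feature rounds the real and imaginary parts of the derivatives of its summand to integer multiples of $e^{-C_2k^2}/(2p)$, where $k=\log(1/\sigma_1)$. One all-reduce of $O(r)$ integers, each with $s^{O(1)}$ bits, then gives $\partial_a\mathcal H$ and $\partial_\alpha\mathcal H$. The vector $\nabla_IF(v+a)$ is already public, and feature $j$ can evaluate $G_j$ itself.

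Proposition 3 thus provides the following **inner call**, with cost $rs^{O(1)}$ and $s^{O(1)}$ rounds. Its argument is a point of norm at most $\delta/2$ whose coordinates outside $Q$ are public. It gives $\nabla_jF$ to each $j\in Q$, and it publishes the derivatives in all outer pivot coordinates. Every error is at most $2\sigma_1$.

**Outer schemes.** Now let $u$ and $v$ be the private parts on $Q$ and $Q^c$. Write $(I,J)$ for the outer pivot and $M=H_{I,J}$. We answer an outer query as follows.

1. The vector $\nabla_IF(v+a)$ is given by an inner call for $Q^c$.
2. The point $Y=tu+a+b$ is found by iteration (11), with $b$ public. Each step is an inner call for $Q$. A further call gives $\nabla_QF(Y)$, which equals $G_Q(v+u,\alpha)$ when $t=1$.
3. Put $\xi=\partial_\alpha\mathcal H\in\mathbb C^I$. Differentiating (3) gives
$$
\big(H(Y)(u-\xi)\big)_J=0,\qquad\partial_a\mathcal H=\big(H(Y)(u-\xi)\big)_I.
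$$
We find $\xi$ by iterating $\xi\mapsto\xi+M(0)^{-\top}\big(H(Y)(u-\xi)\big)_J$ from zero. As in (11), this map contracts by a factor $1/2$. Its iterates have norm at most $\Lambda\sigma_2^9$. Each Hessian–vector product is replaced by the difference quotient of two inner calls, at $Y$ and at $Y+\sigma_1^{1/2}(u-\xi)$.

Run each iteration for $O(\log(1/\sigma_1))$ steps. The error in $b$ is at most $\Lambda\sigma_1/\sigma_2$. The error in each Hessian–vector product is at most $\Lambda\sigma_1^{1/2}$. Every answer therefore has error at most
$$
\Lambda\sigma_1^{1/2}/\sigma_2\le e^{-C_2s^2},
$$
by (6) and the choice of $C_1$. All arguments of inner calls have norm at most $\delta/2$, again by (6).

Apply Proposition 3 to both outer schemes. For every distributed point $z$ with $\|z\|\le\delta/2$, each feature learns $\nabla_jF(z)$ within $2\sigma_2$. The cost is $rs^{O(1)}$, and there are $s^{O(1)}$ rounds.

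**Extension to the whole data class.** Undo the translation and restore the public linear term. For $X\in\mathcal X$, define
$$
\phi_j(\zeta)=f_j\big(X^0+\chi(\zeta)(X-X^0)\big).
$$
We have $\|(1-\chi(\zeta))X^0\|<1$. By Definition 1, $\phi_j$ is holomorphic and bounded by $1$ on the unit disc, and $\phi_j(q)=f_j(X)$.

Take $\rho=\delta/(4R^2)$. The Schwarz lemma gives $|\chi(\zeta)|\le R|\zeta|$, so $\|\chi(\zeta)(X-X^0)\|\le\delta/2$ when $|\zeta|=\rho$. Since $f_j=p\,\partial F/\partial w_j$, the preceding construction gives $\phi_j(\zeta)$ within $2p\sigma_2$ at these points. Lemma 1 with $d$ points yields $f_j(X)$ within
$$
2pd\,\sigma_2\rho^{-d}+2d\rho^d+\frac{q^d}{1-q}.
$$
The first term is at most $e^{-d}$ by (6). The second is at most $2e^{-d}$, since $\rho\le1/6$. By (5), both $e^{-d}$ and the third term are at most $\varepsilon/8$. The total error is less than $\varepsilon$.

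The only communication consists of the integer sums in the inner calls. Since $d\le s=O(\ell)$, the total cost is $r\ell^{O(1)}$ and the number of rounds is $\ell^{O(1)}$. ∎
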